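\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\noi}{\noindent}
\newcommand{\done}{\hfill$\Box$\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Optimal linear approximation in $L_p$ of Gaussian processes
and fields with variable smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least error $\ell_n$ of linear approximation of rank less than $n$
in $L_p([0,1]^d)$, $1\le p<\infty$, for a multifractional Brownian motion with a
H\"older continuous smoothness index $\alpha(t)\in(0,2)$ and a continuous scale
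$c(t)>0$. We prove that
\[
 \ell_n^p\sim \mu_p\min_{\int\rho=n}\int
 \big[\theta_p(\alpha(t))\,\kappa(\alpha(t))\,c(t)\,
 \rho(t)^{-\alpha(t)/d}\big]^{p/2}dt ,
\]
where $\mu_p$ is the $p$-th absolute Gaussian moment, $\kappa$ is the
Karhunen--Lo\`eve constant, and $\theta_p\in(0,1]$ equals one for $p\ge2$.
Below $p=2$ the answer depends on the dimension. If $d=1$, then $\theta_p(a)<1$
for every $p<2$, and
\[
 1-\theta_p(a)=\exp\Big\{-\frac{8(1+a)/a+o(1)}{2-p}\Big\}
 \qquad\mbox{as } p\uparrow2 .
\]
In particular, the Karhunen--Lo\`eve expansion of the Wiener process is
asymptotically optimal in $L_p$, $1\le p<\infty$, if and only if $p\ge2$.
If $d\ge2$, there is no transition at $p=2$: we have $\theta_p(a)=1$ whenever
$p\ge 140a/(70a+d)$, hence for all $p\ge1$ when $a\le d/70$.
\end{abstract}

\noi{\bf Keywords:} multifractional Brownian motion, Gaussian approximation
numbers, Karhunen--Lo\`eve expansion, Peierls instability, Lieb--Thirring
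inequality.

\section{Introduction}

When the smoothness of a random process changes with time, an efficient
approximation has to spend its degrees of freedom unevenly. Hashorva, Lifshits and
Seleznjev \cite{HLS} made this precise for piecewise constant approximation of
locally stationary processes in the integrated mean square sense. They also
considered how far one can get with an arbitrary linear method. The relevant
quantities are the Gaussian approximation numbers $\ell_n$, and the basic example
is the multifractional Brownian motion (mBm) of \cite{BJR,PL}. The lower bound for
$\ell_n$ in \cite[Section~4.2]{HLS} concerns the order in $L_2$ and rests on a
comparison statement whose proof is deferred.

In $L_2$ the best linear method is the truncated Karhunen--Lo\`eve (KL) expansion,
so the problem is a spectral one. The eigenvalue asymptotics were found by Bronski
\cite{Br} for fractional Brownian motion (fBm), and by Karol and Nazarov \cite{KN}
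for mBm under assumptions on the shape of the smoothness index near its minimum.
For $p\ne2$ there is no such description of the best method in $L_p$. The results
we know for Brownian and related processes give the order of $\ell_n$, or of the
closely related average linear widths, without the constant; see
\cite{KuL,MW,W} and the survey in \cite{R}. Diagonal Gaussian measures on sequence
spaces are treated in \cite{LW}. Order estimates do not decide whether the KL
expansion remains asymptotically the best one when the norm is changed.

In this paper we find the exact asymptotics of $\ell_n$ in $L_p([0,1]^d)$,
$1\le p<\infty$, for mBm with any H\"older continuous index with values in $(0,2)$.
The formula contains a factor $\theta_p\le1$ that compares the best linear method
for fBm with its KL expansion. Our main results concern this factor.

For $p\ge2$ it equals one, by convexity. For $p<2$ the error is a concave
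functional of the residual variance, so it may pay to make this variance uneven
even when the smoothness is constant. A slowly varying allocation of degrees of
freedom gains nothing in that case. We show that, for $d=1$, a modulation with
period of order $1/n$ does give a gain, by a constant factor, for every $p<2$. We
also determine the exact exponential rate at which the gain vanishes as
$p\uparrow2$. For $d\ge2$ we prove that no linear method gains anything in an
explicit range of $p$ below $2$.

The ideas behind this come from the theory of free fermions. The one-dimensional
construction is a version of the Peierls instability \cite{Pe}, where exponentially
small gains are familiar. The lower bounds adapt the proof of the Lieb--Thirring
inequality at positive density by Frank, Lewin, Lieb and Seiringer \cite{FLLS},
which uses a method of Rumin \cite{Ru}. We are not aware of an earlier use of these
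ideas for approximation numbers. The passage from constant to variable smoothness
follows the localization scheme of Birman and Solomyak \cite{BS}.

Section \ref{se:not} introduces the fields and the approximation problem.
Section \ref{se:res} states the asymptotic formula and the results on $\theta_p$,
and says what is left open. In Section \ref{se:opt} we apply them to the KL
expansion and to the designs of \cite{HLS}. All proofs are in Section \ref{se:pro}.

\section{Variable smoothness fields and linear methods. Basic notation}
\label{se:not}

\subsection{Approximation problem setting}

Let $T=[0,1]^d$ and $1\le p<\infty$. Throughout, $q:=p/2$, $\omega=\omega_d$ is the
volume of the unit ball of $\R^d$, and $\mu_p$ is the $p$-th absolute moment of the
standard normal law. For a centered measurable Gaussian field $X$ on $T$ with
bounded variance, put
\[
 \ell_n(X;L_p)^2:=\inf\,
 \E\Big\|X-\sum_{j=1}^{n-1}\zeta_j f_j\Big\|_{L_p(T)}^2 ,
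\]
where $f_j\in L_p(T)$ and the $\zeta_j$ are centered and jointly Gaussian with $X$.

For $0<a<2$, let $x^a_t\in L_2(\R^d)$ be the real function whose Fourier transform,
taken with the kernel $e^{-2\pi i s\cdot\xi}$, is
\[
 g(a)^{1/2}\,\frac{e^{-2\pi i t\cdot\xi}-1}{|\xi|^{(a+d)/2}},\qquad
 g(a):=\frac{a\,\Gamma((a+d)/2)}{4\pi^{a+d/2}\,\Gamma(1-a/2)} .
\]
The normalization gives $\|x_t^a-x_s^a\|^2=|t-s|^a$. If $W$ is a white noise on
$\R^d$, then $B^a(t):=W(x^a_t)$ is the fBm of index $a$, that is, of Hurst
parameter $a/2$. We assume that

\smallskip
(H) $\alpha:T\to(0,2)$ is H\"older continuous with some exponent $\eta>0$, and
$c:T\to(0,\infty)$ is continuous.
\smallskip

\noi The mBm with index $\alpha(\cdot)$ and scale $c(\cdot)$ is
\begin{equation}\label{mbm}
 X(t):=c(t)^{1/2}\,W\big(x_t^{\alpha(t)}\big),\qquad t\in T .
\end{equation}
As in \cite{HLS}, a field is called $\alpha(\cdot)$-locally stationary with scale
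$c(\cdot)$ if
\begin{equation}\label{ls}
 \E(X(t)-X(s))^2=(c(s)+o(1))\,|t-s|^{\alpha(s)}
 \qquad\mbox{uniformly as } |t-s|\to0 .
\end{equation}
The field (\ref{mbm}) has this property, for example, when $\alpha$ and $c$ are
H\"older continuous with an exponent larger than $\max\alpha/2$.

\subsection{The constants}

Put
\[
 \kappa(a):=\frac{d}{a}\,g(a)\,\omega^{1+a/d}.
\]
For $d=1$ this is $\kappa(a)=\Gamma(a)\sin(\pi a/2)\,\pi^{-1-a}$, so that
$\kappa(1)=\pi^{-2}$.

\begin{proposition}\label{pr:theta}
For $d\ge1$, $1\le p<\infty$ and $0<a<2$, the limit
\[
 \theta_p(a):=\lim_{n\to\infty}
 \frac{\ell_n(B^a;L_p)^2}{\mu_p^{2/p}\,\kappa(a)\,n^{-a/d}}
\]
exists. It belongs to $(0,1]$ and is continuous in $a$.
\end{proposition}

The dependence of $\kappa$ and $\theta_p$ on $d$ is not shown. We set
$\varphi(t):=\theta_p(\alpha(t))\,\kappa(\alpha(t))\,c(t)$ and
\begin{equation}\label{Dn}
 D_n:=\min\Big\{\int_T\big[\varphi(t)\rho(t)^{-\alpha(t)/d}\big]^{p/2}dt:\
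 \rho>0,\ \int_T\rho(t)\,dt=n\Big\}.
\end{equation}
Here $\rho$ is the density of degrees of freedom. It plays the part of the
sampling density in \cite{HLS}.

\section{Main results}\label{se:res}

\subsection{Asymptotics of the approximation numbers}

\begin{theorem}\label{th:as}
Let $d\ge1$, $1\le p<\infty$, and let {\rm(H)} hold.

{\rm(i)} The mBm {\rm(\ref{mbm})} satisfies
$\ \ell_n(X;L_p)^p\sim\mu_pD_n$ as $n\to\infty$.

{\rm(ii)} Every centered measurable Gaussian field with the property {\rm(\ref{ls})}
satisfies
\[
 \ell_n(X;L_p)^p\le(1+o(1))\,\mu_pD_n .
\]
\end{theorem}

\noi{\bf Remark 1.} Whenever the mBm satisfies (\ref{ls}), it is therefore
asymptotically the hardest to approximate among all locally stationary Gaussian
fields with the same $\alpha(\cdot)$ and $c(\cdot)$.

\subsection{The transition at $p=2$}

The next theorem is the principal result of the paper.

\begin{theorem}\label{th:tr}
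Let $0<a<2$ and $1\le p<\infty$.

{\rm(i)} If $p\ge2$, then $\theta_p(a)=1$ in every dimension.

{\rm(ii)} If $d=1$, then $\theta_p(a)<1$ for every $p<2$, and
\begin{equation}\label{gap}
 \lim_{p\uparrow2}\ (2-p)\log\big(1-\theta_p(a)\big)=-\frac{8(1+a)}{a}.
\end{equation}

{\rm(iii)} If $d\ge2$, then $\theta_p(a)=1$ whenever
\[
 p\ge p_*(a,d):=\frac{140\,a}{70\,a+d}.
\]
Here $p_*(a,d)<2$, and $p_*(a,d)\le1$ if $a\le d/70$.
\end{theorem}

\noi{\bf Remark 2.} For a periodic field, the KL truncation keeps the frequencies in
a ball of radius $R$. In dimension one, a single shift by $2R$ maps a neighborhood
of one endpoint of this ball onto a neighborhood of the other. Mixing the harmonics
paired in this way makes the residual variance oscillate, at a very small cost in
its mean. For $d\ge2$, a shift by a vector of length comparable to $R$ matches only
a small part of the sphere with itself, which explains the difference between (ii)
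and (iii).
\smallskip

\noi{\bf Remark 3.} Two questions are left open. For $d=1$ and $p<2$ we have no
closed expression for $\theta_p(a)$. For $d\ge2$ and $1\le p<p_*(a,d)$ we do not know
whether $\theta_p(a)=1$; the number $70$ has not been optimized. In all other cases
the formula of Theorem \ref{th:as} is explicit.

\section{Optimality}\label{se:opt}

\subsection{Optimality of the Karhunen--Lo\`eve expansion}

Let $B^a_n$ be the sum of the first $n$ terms of the KL expansion of $B^a$ in
$L_2(T)$. We call the expansion asymptotically optimal in $L_p$ if
$\E\|B^a-B_n^a\|_{L_p}^2\sim\ell_n(B^a;L_p)^2$.

\begin{theorem}\label{th:kl}
For $d\ge1$, $0<a<2$ and $1\le p\le2$,
\[
 \lim_{n\to\infty}\frac{\E\|B^a-B_n^a\|_{L_p}^2}{\ell_n(B^a;L_p)^2}
 =\frac1{\theta_p(a)} .
\]
Thus the KL expansion of fBm is not asymptotically optimal if $d=1$ and $1\le p<2$,
and it is asymptotically optimal if $d\ge2$ and $\max\{1,p_*(a,d)\}\le p\le2$.
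For the Wiener process on $[0,1]$ and $1\le p<\infty$, it is asymptotically optimal
in $L_p$ if and only if $p\ge2$.
\end{theorem}

By (\ref{gap}), the loss is extremely small near $p=2$. For the Wiener process it
is $\exp\{-(16+o(1))/(2-p)\}$.

\subsection{Efficiency of the dilated designs}

We return to the setting of \cite{HLS}.

\begin{proposition}\label{pr:lap}
Let $d=1$, $1\le p<\infty$, and let {\rm(H)} hold. Suppose that $0$ is the only
point of minimum of $\alpha$, and that
$\alpha(t)=\alpha_0+bt^\gamma+o(t^\gamma)$ as $t\to0$, with $b,\gamma>0$. Put
$r:=\alpha_0+2/p$. Then the mBm {\rm(\ref{mbm})} satisfies
\[
 \ell_n(X;L_p)^2\sim
 \frac{\mu_p^{2/p}\,\theta_p(\alpha_0)\,\kappa(\alpha_0)\,c(0)}{n^{\alpha_0}}
 \left[\Gamma(1+1/\gamma)\Big(\frac{r}{b\log n}\Big)^{1/\gamma}\right]^{r}.
\]
\end{proposition}

For $p=2$ this is the rate of \cite{HLS}, in agreement with the spectral results of
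\cite{KN}. If $X$ also satisfies (\ref{ls}), comparison with the constant $K^*$ in
\cite[Remark~2]{HLS} shows that the squared error of the best composite dilated
design exceeds $\ell_n(X;L_2)^2$ by the asymptotic factor
$1/((\alpha_0+1)\kappa(\alpha_0))$. For $\alpha_0=1$ the factor is $\pi^2/2$.

\section{Proofs}\label{se:pro}

For a bounded measurable family $y=(y_t)_{t\in T}$ in a separable real Hilbert
space and a real $m\ge0$, put
\[
 w_m(y):=\inf_{\dim E\le m}\Big(\int_T\dist(y_t,E)^p\,dt\Big)^{1/p},
\]
where $E$ runs over linear subspaces. Projecting $E$ onto the closed span of the
family does not increase the distances. Hence $w_m(y)$ depends only on the inner
products $\langle y_t,y_s\rangle$. A Gaussian field is regarded as a family in
$L_2(\Omega)$. The letter $C$ denotes constants that may change from line to line.
They do not depend on $n$, $m$, $R$ or the small parameters, unless a subscript
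says so.

\subsection{Reduction to a periodic field}

\begin{lemma}\label{le:g}
For integers $n\ge0$ and $k\ge2$, and with $\eps_k:=C(\log k)^{-1/2}$,
\[
 \ell_{n+k+1}(X;L_p)\le(1+\eps_k)\mu_p^{1/p}w_n(X),\qquad
 \mu_p^{1/p}w_{n+k}(X)\le(1+\eps_k)\,\ell_{n+1}(X;L_p).
\]
\end{lemma}

\noi{\em Proof:} For a finite-dimensional subspace $E$ of the Gaussian space spanned
by $X$, put $X_E:=X-\E(X\mid E)$ and $S_r(E):=(\E\|X_E\|_{L_p}^r)^{1/r}$. By Jensen's
inequality, $S_r(E)$ does not increase when $E$ is enlarged, and
$\ell_{n+1}=\inf_{\dim E\le n}S_2(E)$. (Components of the $\zeta_j$ orthogonal to
this Gaussian space are independent of it and can be dropped.) By Fubini's theorem,
$\mu_p^{1/p}w_n=\inf_{\dim E\le n}S_p(E)$.

We use two standard facts \cite[Chapter~3]{LT}. By Sudakov's inequality, the set
$\{f^*(X_E):\|f^*\|\le1\}\subset L_2(\Omega)$, where $f^*\in L_p(T)^*$, is covered by
$k$ balls with centers in the set and radius $C(\log k)^{-1/2}S_1(E)$. Let $E'$ be
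spanned by $E$ and these centers. Then
\[
 \sigma:=\sup_{\|f^*\|\le1}\big(\E f^*(X_{E'})^2\big)^{1/2}
 \le C(\log k)^{-1/2}S_1(E).
\]
By Gaussian concentration,
\begin{equation}\label{conc}
 |S_2(E')-S_p(E')|\le C\sigma .
\end{equation}
Hence $S_2(E')\le(1+\eps_k)S_p(E)$ and $S_p(E')\le(1+\eps_k)S_2(E)$. \done

Fix a compact interval $A\subset(0,2)$. The periodic counterpart of $x^a$ is
\[
 k_t^a(s):=g(a)^{1/2}\,{\bf 1}_T(s)\sum_{j\in\Z^d\setminus\{0\}}
 |j|^{-(a+d)/2}e^{2\pi i j\cdot(s-t)} .
\]

\begin{lemma}\label{le:per}
Given $\eps>0$, there is $m_0$ such that for all $m\ge m_0$ and $a\in A$ some
subspace $F\subset L_2(\R^d)$ satisfies
\[
 \dim F\le\eps m,\qquad
 \sup_{t\in T}\dist(x_t^a-k_t^a,F)\le\eps\, m^{-a/(2d)}.
\]
\end{lemma}

\noi{\em Proof:} All bounds below are uniform in $a\in A$. Let $\phi$ be a smooth
radial function that equals one near zero and is supported in $\{|\xi|<1\}$. Let $K$
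have Fourier transform $g(a)^{1/2}(1-\phi(\xi))|\xi|^{-(a+d)/2}$. Then $K\in L_2$.
Integration by parts shows that $K$ is smooth outside the origin and decays rapidly
together with its derivatives. We have $x_t^a=K(\cdot-t)-K+l_t$, where $t\mapsto l_t$
is Lipschitz in $L_2$ because $a<2$. Poisson's formula gives
$k_t^a={\bf 1}_T\sum_jK(\cdot-t+j)$. Therefore
\[
 x_t^a-k_t^a=l_t-K+{\bf 1}_{\R^d\setminus T}K(\cdot-t)
 -{\bf 1}_T\sum_{j\ne0}K(\cdot-t+j).
\]
This function of $t$ is Lipschitz on $[\tau,1-\tau]^d$, with a constant $C_\tau$.
On all of $T$ it is H\"older continuous with exponent $a/2$, as are $x^a$ and $k^a$.

For large $m$, divide the inner cube into at most $\eps m/2$ cells of diameter at
most $C(\eps m)^{-1/d}$. Divide the rest of $T$ into at most $\eps m/2$ cells of
diameter at most $C(\tau/(\eps m))^{1/d}$. Let $F$ be spanned by one value of
$x_t^a-k_t^a$ from each cell. The distance to $F$ is at most
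\[
 C_\tau(\eps m)^{-1/d}+C\big(\tau/(\eps m)\big)^{a/(2d)}.
\]
It remains to take $\tau$ small and then $m$ large. \done

\begin{lemma}\label{le:lim}
As $m\to\infty$, both $m^{a/d}w_m(x^a)^2$ and $m^{a/d}w_m(k^a)^2$ converge,
uniformly in $a\in A$, to $\theta_p(a)\kappa(a)$, where $\theta_p$ is a continuous
function with values in $(0,1]$. If $p\ge2$, then $\theta_p=1$.
\end{lemma}

\noi{\em Proof:} Divide $T$ into $J^d$ equal cubes. On each of them use the value of
$x^a$ at a corner and an $m$-dimensional space for the increments. Self-similarity
and stationarity of increments give $w_{J^d(m+1)}(x^a)\le J^{-a/2}w_m(x^a)$. Hence
\[
 \limsup_{n\to\infty}n^{a/d}w_n(x^a)^2\le(m+1)^{a/d}w_m(x^a)^2
\]
for every $m$, and the first limit exists for each $a$. By Lemma \ref{le:per},
\[
 w_{(1+\eps)m}(x^a)\le w_m(k^a)+\eps m^{-a/(2d)},
\]
and the same holds with $x^a$ and $k^a$ interchanged. So the two limits coincide,
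and it is enough to prove the remaining claims for $k^a$.

Let $F_R$ be the span of the real harmonics with $0<|j|\le R$. Its dimension is
$m\sim\omega R^d$, and
\begin{equation}\label{trig}
 \dist(k_t^a,F_R)^2=g(a)\sum_{|j|>R}|j|^{-a-d}\sim\kappa(a)m^{-a/d}
\end{equation}
does not depend on $t$. Thus $\theta_p\le1$. The space $F_R$ is spanned by the
leading eigenfunctions, so it is optimal for $p=2$. By H\"older's inequality it is
then optimal for all $p\ge2$, and $\theta_p=1$ for these $p$.

For $p<2$ and $\dim E\le m$, put $v(t)=\dist(k_t^a,E+F_R)^2$. Then
$\sup v\le Cm^{-a/d}$ by (\ref{trig}), and $\int v\ge C^{-1}m^{-a/d}$ by the case
$p=2$. Since $\int v^q\ge(\sup v)^{q-1}\int v$, we get $\theta_p>0$.

Finally, let $r_m(a):=m^{a/(2d)}w_m(k^a)$, and take $\omega R^d=\eps m/2$. The mean
value theorem, applied to each Fourier coefficient, gives
\[
 \dist\big(m^{a/(2d)}k^a_t-m^{a'/(2d)}k_t^{a'},F_R\big)\le C_\eps|a-a'| .
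\]
Consequently, for large $m$ and all $a,a'\in A$,
\[
 r_{(1+\eps)m}(a')\le(1+\eps)\big(r_m(a)+C_\eps|a-a'|\big).
\]
Letting $m\to\infty$ shows that the limit is continuous. Using the inequality in
both directions, with one argument in a finite $(\eps/C_\eps)$-net of $A$, shows that
the convergence is uniform. \done

Lemmas \ref{le:g} and \ref{le:lim} prove Proposition \ref{pr:theta} and
Theorem \ref{th:tr}(i).

\subsection{Fluctuations of the residual variance}\label{se:fl}

Fix $a$, put $\beta:=a+d$, and let $R\to\infty$. In this subsection and the next,
$o(1)$ refers to this limit, with all other parameters fixed, and is uniform over
the subspaces considered.

We complexify $L_2(T)$, which does not change distances to real subspaces. For
$\xi\in R^{-1}\Z^d\setminus\{0\}$ put $e_\xi(s):=e^{2\pi iR\xi\cdot s}$. Let $I$ be the
set of these $\xi$ with $|\xi|\le1$, and $O$ the set of those with $|\xi|>1$. Then
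\begin{equation}\label{z}
 z_t:=g(a)^{-1/2}R^{a/2}k_t^a
 =R^{-d/2}\sum_\xi f(\xi)^{1/2}e^{-2\pi iR\xi\cdot t}e_\xi,
 \qquad f(\xi)=|\xi|^{-\beta},
\end{equation}
and
\[
 v_R:=R^{-d}\sum_{\xi\in O}f(\xi)\ \longrightarrow\ \frac{d\,\omega}{a}.
\]
For a subspace $E$, write $v(t):=\dist(z_t,E)^2$ and $u(t):=v(t)/v_R-1$.
By Lemma \ref{le:lim} and (\ref{trig}),
\begin{equation}\label{thq}
 \theta_p(a)^q=\lim_{R\to\infty}\ \inf_{\dim E=|I|}\int_T(1+u(t))^q\,dt,
\end{equation}
where $E$ runs over complexifications of real subspaces.

Applying a linear contraction to both $z_t$ and $E$ does not increase the distances
or the dimension. {\em For lower bounds we therefore may, and do, replace $f$ in
{\rm(\ref{z})} by}
\[
 f(\xi):=\min\{|\xi|^{-\beta},2\}.
\]
This leaves $v_R$ unchanged and makes $v$ bounded uniformly in $R$ and $E$. After
enlarging the image of $E$, we can still assume that $E$ has dimension $|I|$ and lies
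in the closed span of the $e_\xi$.

Let $P$ be the orthogonal projection onto $E$, and $Q:=1-P$. Their matrix entries are
taken in the basis $(e_\xi)$. Since $\tr P=|I|$, we have
$\sum_IQ_{\xi\xi}=\sum_OP_{\xi\xi}$. Also $\int v=R^{-d}\sum f(\xi)Q_{\xi\xi}$. Hence the
excess $\EE:=\int_Tv-v_R$ is the sum of the two nonnegative terms
\begin{equation}\label{exc}
 \EE_I:=R^{-d}\sum_{\xi\in I}(f(\xi)-1)Q_{\xi\xi},\qquad
 \EE_O:=R^{-d}\sum_{\xi\in O}(1-f(\xi))P_{\xi\xi}.
\end{equation}
We put $\bar u:=\int_Tu=\EE/v_R\ge0$.

Let $z_t^I$ and $z_t^O$ be the parts of the sum (\ref{z}) over $I$ and $O$. Then
\begin{equation}\label{dec}
 v-v_R=G-2\re Z,\qquad
 G(t):=\|Qz_t^I\|^2-\|Pz_t^O\|^2,\quad Z(t):=\langle Pz_t^I,z_t^O\rangle .
\end{equation}
Put $\Delta(\xi):=|1/f(\xi)-1|$, so that $|f-1|=f\Delta$. For $s>0$, let $z_t^{I,s}$
and $z_t^{O,s}$ be the parts of $z^I_t$ and $z_t^O$ with $\Delta(\xi)\le s$, and let
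$Z_s(t):=\langle Pz_t^{I,s},z_t^{O,s}\rangle$. In particular, $Z_\infty=Z$. Finally, set
\[
 \chi_s:=\sup_{h\in\R^d}\int\frac{d\xi}{\Delta(\xi)+\Delta(\xi+h)},
\]
where the integral is over $\xi\in\R^d$ with $|\xi|\le1<|\xi+h|$ and
$\max\{\Delta(\xi),\Delta(\xi+h)\}>s$. Clearly, $\chi_s\le\omega/s$.

The next lemma follows the scheme of \cite[Section~3]{FLLS}.

\begin{lemma}\label{le:lt}
For fixed $0<s<\tau\le\infty$,
\begin{align}
 \int_TG^2&\le24\,\omega\,\EE+o(1),\label{G}\\
 \sup_T|Z_s|&\le4\omega s+o(1),\label{Zs}\\
 \int_T|Z_\tau-Z_s|^2&\le\chi_s\,\EE+o(1).\label{Z}
\end{align}
\end{lemma}

\noi{\em Proof:} The shell $\{1<|\xi|^\beta\le1+s\}$ has volume at most $\omega s$,
because $\beta>d$. So does the shell $\{1-s\le|\xi|^\beta\le1\}$ for $s<1/2$. Moreover,
$f\le2$, and $2\omega\le4\omega s$ for $s\ge1/2$. Counting lattice points, and using the
boundedness of $\|z_t\|$ for large $s$, we get
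\begin{equation}\label{shell}
 \max\big\{\|z_t^{I,s}\|,\|z_t^{O,s}\|\big\}\le\sqrt{4\omega s}+\delta_R
 \qquad\mbox{for all } s>0,\ t\in T,
\end{equation}
with $\delta_R\to0$. This proves (\ref{Zs}).

For (\ref{G}) we use Rumin's argument. By Parseval's identity and (\ref{shell}),
\begin{align*}
 \EE_I&=R^{-d}\sum_{\xi\in I}\Delta(\xi)f(\xi)Q_{\xi\xi}
 =\int_T\int_0^\infty\|Q(z_t^I-z_t^{I,s})\|^2\,ds\,dt\\
 &\ge\int_T\int_0^\infty\big(\|Qz^I_t\|-\delta_R-\sqrt{4\omega s}\,\big)_+^2\,ds\,dt
 =\frac1{24\omega}\int_T\big(\|Qz_t^I\|-\delta_R\big)_+^4\,dt .
\end{align*}
Thus $\int\|Qz_t^I\|^4dt\le24\omega\EE_I+o(1)$. In the same way,
$\int\|Pz_t^O\|^4dt\le24\omega\EE_O+o(1)$. Since
$G(t)^2\le\|Qz^I_t\|^4+\|Pz^O_t\|^4$, we obtain (\ref{G}).

Each Fourier coefficient of $Z_\tau-Z_s$ corresponds to some $h\in R^{-1}\Z^d$. Its
modulus is at most $R^{-d}\sum(f(\xi)f(\xi'))^{1/2}|P_{\xi\xi'}|$, where the sum is over
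$\xi\in I$ with $\xi':=\xi+h\in O$ and $\max\{\Delta(\xi),\Delta(\xi')\}>s$. For such pairs,
\[
 \frac{f(\xi)f(\xi')}{f(\xi)-f(\xi')}=\frac1{\Delta(\xi)+\Delta(\xi')}.
\]
By the Cauchy--Schwarz inequality, the squared modulus is at most
\begin{equation}\label{cs}
 \Big(R^{-d}\sum\frac1{\Delta(\xi)+\Delta(\xi')}\Big)
 \Big(R^{-d}\sum(f(\xi)-f(\xi'))|P_{\xi\xi'}|^2\Big).
\end{equation}
The first factor is a Riemann sum over a part of the unit ball delimited by at most
four spheres of bounded radii. The integrand is the restriction of a function that
is bounded and Lipschitz uniformly in $h$, namely
$1/\max\{s,\Delta(\xi)+\Delta(\xi+h)\}$. So this factor is at most $\chi_s+o(1)$,
uniformly in $h$. Since $P$ and $Q$ are projections,
\[
 \sum_{\xi'\in O}|P_{\xi\xi'}|^2\le Q_{\xi\xi}\quad(\xi\in I),\qquad
 \sum_{\xi\in I}|P_{\xi\xi'}|^2\le P_{\xi'\xi'}\quad(\xi'\in O).
\]
Write $f(\xi)-f(\xi')=(f(\xi)-1)+(1-f(\xi'))$. By (\ref{exc}), the second factors in
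(\ref{cs}) sum over $h$ to at most $\EE$. As $\EE$ is bounded, Parseval's identity
gives (\ref{Z}). \done

The difference between $d=1$ and $d\ge2$ appears in the next lemma.

\begin{lemma}\label{le:chi}
If $d\ge2$, then $\chi_s\le3\omega$ for all $s>0$. If $d=1$, then
\[
 \chi_s\le\frac1{2\beta}\log\frac1s+C,\qquad 0<s<1/2 .
\]
\end{lemma}

\noi{\em Proof:} Let $d\ge2$. We use the classical bound
\begin{equation}\label{lind}
 \int_{|\xi|\le1<|\xi+h|}\frac{d\xi}{|\xi+h|^2-|\xi|^2}\le\frac{d\,\omega}4 .
\end{equation}
For $d=2$ and $h\ne0$ the integral equals
$\frac\pi2\big(1-(1-4/|h|^2)_+^{1/2}\big)$; see \cite[(2.32), (2.34)]{FLLS}. For $d>2$,
fix $d-2$ coordinates orthogonal to $h$. By scaling, the remaining planar integral is
at most $\pi/2$, and $\frac\pi2\omega_{d-2}=d\omega_d/4$.

Where $|\xi|^\beta\le1/2$ we have $\Delta(\xi)=1/2$, so this region contributes at most
$2\omega$ to $\chi_s$. Elsewhere, convexity gives
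\[
 \Delta(\xi)+\Delta(\xi+h)=|\xi+h|^\beta-|\xi|^\beta
 \ge\frac\beta2|\xi|^{\beta-2}\big(|\xi+h|^2-|\xi|^2\big)
 \ge\frac d4\big(|\xi+h|^2-|\xi|^2\big).
\]
By (\ref{lind}), this region contributes at most $\omega$.

Let $d=1$. By symmetry we may take $h>0$, so that $\xi':=\xi+h>1$. Put
$x:=(1-|\xi|)+(\xi'-1)$. We have $\Delta(\xi')\ge\beta(\xi'-1)$ and
$\Delta(\xi)=\min\{1-|\xi|^\beta,1/2\}$. Hence
$\Delta(\xi)+\Delta(\xi')\ge\max\{x/2,\ \beta x-Cx^2\}$, and so
\[
 \frac1{\Delta(\xi)+\Delta(\xi')}\le
 \min\Big\{\frac2x,\ \frac1{\beta x}+C\Big\}.
\]
For $\xi\ge0$ we have $x=h$, and $\xi$ ranges over an interval of length at most $h$.
The contribution is at most $2$. For $\xi<0$ we have $x=2\xi+h$, which ranges over an
interval of length at most $2$. The condition $\max\{\Delta(\xi),\Delta(\xi')\}>s$
forces $x\ge s/C$. Since $dx=2\,d\xi$, the contribution is at most
$(2\beta)^{-1}\log(1/s)+C$. \done

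\subsection{The transition and the Karhunen--Lo\`eve expansion}

Let $q<1$, and put $\psi(u):=(1+u)\log(1+u)-u$ for $u\ge-1$. The inequality
$e^{-x}\ge1-x$, with $x=(1-q)\log(1+u)$, gives
\begin{equation}\label{psi}
 (1+u)^q\ge1+qu-(1-q)\psi(u).
\end{equation}
Also $\psi(u)\le u^2$, because $\log(1+u)\le u$.
\bigskip

\noi{\em Proof of Theorem \ref{th:tr}(iii):} We may assume $p<2$. By (\ref{dec}) and
Lemmas \ref{le:lt} and \ref{le:chi},
\[
 \|v-v_R\|_{L_2}\le\big(\sqrt{24}+2\sqrt3\,\big)\sqrt{\omega\EE}+8\omega s+o(1).
\]
We have $(\sqrt{24}+2\sqrt3)^2<70$ and $\omega/v_R\to a/d$. Hence, for $0<s<1$,
\[
 \int_Tu^2\le\frac{70a}d\,\bar u+Cs+o(1).
\]
Now (\ref{psi}) yields
\[
 \int_T(1+u)^q\ge1+\Big(q-(1-q)\frac{70a}d\Big)\bar u-Cs-o(1).
\]
The coefficient of $\bar u$ is nonnegative exactly when $p\ge p_*(a,d)$. Let
$R\to\infty$ in (\ref{thq}), and then $s\to0$. This gives $\theta_p(a)\ge1$. \done

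\noi{\em Proof of Theorem \ref{th:tr}(ii):} Now $d=1$, $\beta=1+a$ and $v_R\to2/a$.
We write $L:=\log(1/s)$. All constants are uniform in $q\in[1/2,1)$.

{\em Upper bound.} Here $f(\xi)=|\xi|^{-\beta}$ is not truncated. Let $2R$ be an odd
integer, and start from the system $(e_\xi)_{\xi\in I}$. For each $y\in[s,1/2]$ with
$1-y\in I$, replace the two vectors $e_{\pm(1-y)}$ by
\[
 \sqrt{1-s^2/y^2}\ e_{\pm(1-y)}+\frac sy\,e_{\mp(1+y)} .
\]
The new system is orthonormal. Its span $E$ has dimension $|I|$ and is invariant under
complex conjugation, so it is admissible in (\ref{thq}). The squared modulus of the
inner product of $z_t$ with either new vector is
\[
 \frac1R\Big[\Big(1-\frac{s^2}{y^2}\Big)f(1-y)+\frac{s^2}{y^2}f(1+y)
 +\frac{2s}y\sqrt{1-\frac{s^2}{y^2}}\ (1-y^2)^{-\beta/2}\cos4\pi Rt\Big].
\]
Summing over $y$ and both signs, we get $v(t)=v_R+\EE_R-V_R\cos4\pi Rt$, where
\begin{align*}
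 \lim_{R\to\infty}\EE_R&=2s^2\int_s^{1/2}\frac{(1-y)^{-\beta}-(1+y)^{-\beta}}{y^2}\,dy
 =4\beta s^2(L+O(1)),\\
 \lim_{R\to\infty}V_R&=4s\int_s^{1/2}\sqrt{1-\frac{s^2}{y^2}}\ (1-y^2)^{-\beta/2}\,
 \frac{dy}y=4s(L+O(1))
\end{align*}
as $s\to0$. The cosine has mean zero and mean square $1/2$ on $[0,1]$. Taylor's formula
and (\ref{thq}) give
\begin{equation}\label{up}
 \theta_p(a)^q\le1+qas^2\Big[2\beta(L+O(1))-(1-q)a(L+O(1))^2\Big]+O(s^3L^3).
\end{equation}
For fixed $q<1$ the right side is less than one when $s$ is small. Thus
$\theta_p(a)<1$.

Next, fix $\delta>0$ and take $L=(1+\delta)\,2\beta/(a(1-q))$. As $q\uparrow1$, the
bracket in (\ref{up}) equals $-2\beta\delta L+O(1)$. Hence
$1-\theta_p\ge1-\theta_p^q\ge s^2=e^{-2L}$ for $q$ close to one. Since $2-p=2(1-q)$
and $\delta$ is arbitrary, the lower limit in (\ref{gap}) is at least $-8\beta/a$.

{\em Lower bound.} We return to the truncated $f$ and to an arbitrary $E$. Fix
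$\delta\in(0,1/2)$. For $0<s<\tau<1/2$, write $u=u_1+u_2$, where
\[
 v_Ru_1:=-2\re(Z_\tau-Z_s),\qquad v_Ru_2:=G-2\re(Z-Z_\tau)-2\re Z_s .
\]
By (\ref{Zs}), we can fix $\tau=\tau(\delta)$ so that, for every $s<\tau$, we have
$|u_1|\le\delta/2$ when $R$ is large. Lemmas \ref{le:lt} and \ref{le:chi} give
\begin{equation}\label{u12}
 \int_Tu_1^2\le\Big(\frac{aL}\beta+C\Big)\bar u+o(1),\qquad
 \int_Tu_2^2\le C_\delta\,\bar u+Cs^2+o(1).
\end{equation}
If $u\ge-\delta$, then $\psi(u)\le u^2/(2(1-\delta))$, since $\psi''(u)=1/(1+u)$.
If $u<-\delta$, then $|u|\le2|u_2|$, and so $\psi(u)\le4u_2^2$. In both cases,
\[
 \psi(u)\le\frac{1+\delta}{2(1-\delta)}\,u_1^2+C_\delta u_2^2 .
\]
Together with (\ref{psi}) and (\ref{u12}), this gives
\[
 \int_T(1+u)^q\ge1+\Big[q-(1-q)\Big(\frac{1+\delta}{1-\delta}\cdot
 \frac{aL}{2\beta}+C_\delta\Big)\Big]\bar u-C_\delta s^2-o(1).
\]
Choose
\[
 L=\frac{(1-\delta)^2}{1+\delta}\cdot\frac{2\beta}{a(1-q)} .
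\]
For $q$ close to one we have $s<\tau$, and the bracket, which equals
$q-(1-\delta)-C_\delta(1-q)$, is positive. By (\ref{thq}),
\[
 1-\theta_p\le2(1-\theta_p^q)\le C_\delta e^{-2L}.
\]
Letting $q\uparrow1$ and then $\delta\to0$, we see that the upper limit in (\ref{gap})
is at most $-8\beta/a$. \done

\noi{\em Proof of Theorem \ref{th:kl}:} Let $E_n\subset L_2(\R^d)$ correspond to the
first $n$ KL coefficients. Put $\sigma_n^2:=\kappa(a)n^{-a/d}$ and
$\pi_n(t):=\dist(x_t^a,E_n)/\sigma_n$. The KL expansion is optimal in $L_2$, so
$\int\pi_n^2\to1$ by Lemma \ref{le:lim}.

Lemma \ref{le:per}, with $\eps\to0$ slowly, gives spaces $F_n$ of dimension $o(n)$ such
that $\sup_t\dist(x^a_t-k_t^a,F_n)=o(\sigma_n)$. Choose $R$ with
$\dim(E_n+F_n)\le|I|$ and $|I|\sim n$. Apply to $E_n+F_n$ the contraction and the
enlargement of Subsection \ref{se:fl}. The resulting function $u$ is uniformly bounded,
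and
\[
 \pi_n(t)\ge\sqrt{1+u(t)}-o(1)\qquad\mbox{uniformly in } t .
\]
It follows that $\bar u\to0$. By (\ref{dec}) and Lemma \ref{le:lt},
$\int u^2\le C_s\bar u+Cs^2+o(1)$ for every $s>0$, so $\int u^2\to0$. Hence
$\liminf\int\pi_n^p\ge1$. For $p\le2$, H\"older's inequality gives the opposite bound,
and therefore
\[
 \E\|B^a-B_n^a\|_{L_p}^p\sim\mu_p\sigma_n^p .
\]
The variance of a norm-one functional on $L_p(T)$, applied to $B^a-B^a_n$, is at most
the eigenvalue number $n+1$ of the covariance operator. By monotonicity of the
eigenvalues, this is $O(\sigma_n^2/n)$. By (\ref{conc}),
$\E\|B^a-B_n^a\|_{L_p}^2\sim\mu_p^{2/p}\sigma_n^2$. This proves the limit relation,
and Theorem \ref{th:tr} gives its consequences for $p\le2$.

For the Wiener process,
\[
 \pi_n(t)^2=n\sum_{j>n}\frac{1-\cos((2j-1)\pi t)}{(j-1/2)^2}
\]
is bounded and, by Abel summation, tends to one for $0<t<1$. For $p>2$ we get
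\[
 \E\|B^1-B_n^1\|_{L_p}^2\le\big(\E\|B^1-B_n^1\|_{L_p}^p\big)^{2/p}
 \sim\mu_p^{2/p}\sigma_n^2\sim\ell_n(B^1;L_p)^2 .
\]
The left side is at least $\ell_{n+1}(B^1;L_p)^2$, so the expansion is asymptotically
optimal. \done

\subsection{Variable smoothness}

\noi{\em Proof of Theorem \ref{th:as}:} Let $A$ contain the range of $\alpha$, and put
$\nu(t):=q\alpha(t)/d$. By convexity, the minimum in (\ref{Dn}) is attained at
\begin{equation}\label{rho}
 \rho_n(t)=\Big(\frac{\nu(t)\varphi(t)^q}{\lambda_n}\Big)^{1/(1+\nu(t))},
 \qquad\mbox{and}\qquad
 D_n=\lambda_n\int_T\frac{\rho_n}{\nu}\asymp n\lambda_n ,
\end{equation}
where $\lambda_n$ is determined by $\int\rho_n=n$. Uniformly in $t$, we have
$\log\rho_n(t)\asymp\log(1/\lambda_n)\asymp\log n$. Multiplying $\rho$ by a constant
shows that
\begin{equation}\label{reg}
 (1+\eps)^{-\max\nu}D_n\le D_{(1+\eps)n}\le D_n .
\end{equation}
In view of (\ref{reg}) and Lemma \ref{le:g}, it suffices to prove, for each small
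$\eps>0$ and all large $n$, that
\begin{equation}\label{goal}
 w_{(1+C\eps)n}(X)^p\le(1+C\eps)D_n,\qquad w_n(X)^p\ge(1-C\eps)D_n .
\end{equation}
For part (ii) only the first inequality is needed.

Divide $T$ into cubes $T_i$ of side $1/M$, where $M:=\lceil(\log n)^{2/\eta}\rceil$.
Let $t_i$ be the lower corner of $T_i$, and let $a_i,c_i,\varphi_i,\nu_i,\rho_i$ be the
values of $\alpha,c,\varphi,\nu,\rho_n$ at $t_i$. On $T_i$,
\begin{equation}\label{osc}
 |\alpha(t)-a_i|\le C(\log n)^{-2}.
\end{equation}
Hence $\rho_n(t)\sim\rho_i$ and $\rho_n(t)^{\nu(t)}\sim\rho_i^{\nu_i}$, uniformly in $i$
and $t\in T_i$. With $m_i:=\rho_iM^{-d}$, we obtain
\begin{equation}\label{sums}
 \min_im_i\to\infty,\qquad\sum_im_i\sim n,\qquad
 M^{-d}\sum_i\varphi_i^q\rho_i^{-\nu_i}\sim D_n .
\end{equation}

{\em Step 1: replacing the mBm by independent periodic fields.} Define unitary operators
on $L_2(\R^d)$ by $(U_if)(s):=M^{d/2}f(M(s-t_i))$, and put
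\[
 y_t:=M^{-a_i/2}\,U_ik^{a_i}_{M(t-t_i)}\in L_2(T_i),\qquad t\in T_i .
\]
We claim that for large $n$ there is a subspace $F$ with
\begin{equation}\label{F}
 \dim F\le C\eps n,\qquad
 \dist\big(x_t^{\alpha(t)}-y_t,F\big)\le2\eps\rho_i^{-a_i/(2d)}\quad(t\in T_i).
\end{equation}
We have $x_t^{a_i}-x_{t_i}^{a_i}=M^{-a_i/2}U_ix^{a_i}_{M(t-t_i)}$. By Lemma
\ref{le:per}, the vectors $x_t^{a_i}-y_t$, $t\in T_i$, are therefore within
$\eps\rho_i^{-a_i/(2d)}$ of a space of dimension at most $\eps m_i+1$.

It remains to treat $x_t^{\alpha(t)}-x_t^{a_i}$. Differentiating the Fourier transform
shows that every derivative $\partial_a^jx_t^a$ is bounded for $t\in T$, $a\in A$. By
scaling,
\[
 \|\partial_a(x_t^a-x_s^a)\|\le Cr^{a/2}\log(1/r)\qquad\mbox{if } |t-s|\le r\le1/2 .
\]
Divide $T_i$ into at most $\eps m_i$ cells of diameter at most $r:=C(\eps\rho_i)^{-1/d}$.
In each cell choose a point $s$. Include in $F$ the vector $x_s^{a_i}$ and the
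derivatives $\partial_a^jx_s^a$ at $a=\alpha(s)$ for $0\le j<\lceil1/\eta\rceil$.
By Taylor's formula and (H), $\dist(x_s^{\alpha(t)},F)\le Cr$ for $t$ in the cell. By
(\ref{osc}),
\[
 \big\|(x_t^{\alpha(t)}-x_s^{\alpha(t)})-(x_t^{a_i}-x_s^{a_i})\big\|
 \le\frac{Cr^{a_i/2}}{\log n}.
\]
Both errors are $o(\rho_i^{-a_i/(2d)})$, uniformly in $i$. This proves (\ref{F}).

Let $Y_t:=c_i^{1/2}y_t$ on $T_i$. Replacing $c(t)$ by $c_i$ in (\ref{mbm}) changes each
$w_N(X)$ by a factor $1+o(1)$, uniformly in $N$. Since $\varphi$ is bounded away from
zero, (\ref{sums}) and (\ref{F}) give, for all $N$,
\begin{equation}\label{XY}
 w_{N+C\eps n}(X)\le(1+\eps)w_N(Y)+C\eps D_n^{1/p},
\end{equation}
and the same inequality with $X$ and $Y$ interchanged.

{\em Step 2: the upper bound.} Take a nearly optimal space of dimension at most $m_i$ in
each $L_2(T_i)$. By Lemma \ref{le:lim} and (\ref{sums}),
\[
 w_{\sum m_i}(Y)^p\le M^{-d}\sum_ic_i^qM^{-qa_i}w_{m_i}(k^{a_i})^p\sim D_n .
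\]
With (\ref{XY}), this gives the first inequality in (\ref{goal}).

{\em Step 3: the lower bound.} There is $m_0=m_0(\eps)$ such that, for all $a\in A$ and
all operators $0\le P\le1$ of finite rank,
\begin{equation}\label{relax}
 \int_T\langle(1-P)k_t^a,k_t^a\rangle^q\,dt
 \ge(1-\eps)\big(\theta_p(a)\kappa(a)\big)^q(\tr P+m_0)^{-qa/d}.
\end{equation}
For projections, this follows from Lemma \ref{le:lim} and $w_m\ge w_{m+m_0}$. In general,
$P=\int_0^1{\bf 1}_{\{P>x\}}dx$ is an average of projections. If $q\le1$, apply Jensen's
inequality twice: the left side of (\ref{relax}) is concave in $P$, and the right side
is convex in $\tr P$. If $q>1$, then (\ref{relax}) follows from the case $q=1$, with a
smaller $\eps$, by H\"older's inequality and $\theta_p=\theta_2=1$.

Let $\dim E\le N$. Let $P_i$ be the compression to $L_2(T_i)$ of the projection onto $E$.
The spaces $L_2(T_i)$ are mutually orthogonal, so $\sum_i\tr P_i\le N$. Moreover,
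$\dist(y_t,E)^2=\langle(1-P_i)y_t,y_t\rangle$ on $T_i$. Put
$\tilde\rho_i:=M^d(\tr P_i+m_0)$. By (\ref{rho}), the convex function
$\rho\mapsto\varphi_i^q\rho^{-\nu_i}$ has derivative $-\lambda_n$ at $\rho_i$. Hence
(\ref{relax}) gives
\begin{align*}
 \frac1{1-\eps}\int_T\dist(Y_t,E)^p\,dt
 &\ge M^{-d}\sum_i\varphi_i^q\tilde\rho_i^{-\nu_i}\\
 &\ge M^{-d}\sum_i\varphi_i^q\rho_i^{-\nu_i}
 -\lambda_n\Big(N+m_0M^d-\sum_im_i\Big).
\end{align*}
For $N=(1+C\eps)n$, the last expression is at least $(1-C\eps)D_n$, by (\ref{rho}) and
(\ref{sums}). The interchanged form of (\ref{XY}) now gives the second inequality in
(\ref{goal}). Part (i) is proved.

{\em Step 4: locally stationary fields.} Let $X$ satisfy (\ref{ls}). By Lemma
\ref{le:lim}, we can fix an integer $m\ge1/\eps$ such that
$w_m(x^a)^2\le(1+\eps)\theta_p(a)\kappa(a)m^{-a/d}$ for all $a\in A$. Divide $T_i$ into
$J_i^d$ equal cubes, where $J_i:=\lceil(m_i/m)^{1/d}\rceil$. Their side is
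$r_i\sim(m/\rho_i)^{1/d}$. For such a cube with lower corner $s$, put
\[
 \tilde X(t):=(c_ir_i^{a_i})^{-1/2}\big(X(s+r_it)-X(s)\big),\qquad t\in T .
\]
By (\ref{ls}) and (\ref{osc}),
$\E(\tilde X(t)-\tilde X(t'))^2=|t-t'|^{a_i}+o(1)$, uniformly in $t,t'$ and in the cube.
Since $\tilde X(0)=0$, the covariances of $\tilde X$ and $B^{a_i}$ differ by $o(1)$,
uniformly.

It follows that $w_m(\tilde X)=w_m(x^{a_i})+o(1)$, uniformly. Indeed, replace $t$ by the
nearest point of a fixed finite net. For large $n$, this changes both quantities by an
amount that tends to zero with the mesh of the net. The two finite families can be
realized as the columns of the square roots of their Gram matrices, and these square
roots differ by $o(1)$.

On each small cube, use $X(s)$ and a nearly optimal space of dimension at most $m$ for
$\tilde X$. The total dimension is at most $(m+1)\sum_iJ_i^d\le(1+2\eps)n$. By
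(\ref{sums}),
\[
 w_{(1+2\eps)n}(X)^p\le M^{-d}\sum_i(c_ir_i^{a_i})^q\big(w_m(x^{a_i})+o(1)\big)^p
 \le(1+C\eps)D_n .
\]
This proves part (ii). \done

\noi{\em Proof of Proposition \ref{pr:lap}:} We apply Laplace's method to (\ref{rho}).
As $t\to0$,
\[
 \frac1{1+\nu(t)}=\frac1{1+q\alpha_0}-\frac{qb+o(1)}{(1+q\alpha_0)^2}\,t^\gamma .
\]
The condition $\int\rho_n=n$ first gives $\log(1/\lambda_n)\sim(1+q\alpha_0)\log n$.
Since $1+q\alpha_0=qr$, it then gives $n\sim\rho_n(0)h_n$, where
\[
 h_n:=\int_0^\infty e^{-(b/r)t^\gamma\log n}\,dt
 =\Gamma(1+1/\gamma)\Big(\frac r{b\log n}\Big)^{1/\gamma}.
\]
The probability densities $\rho_n/n$ concentrate at zero. Therefore
\[
 D_n\sim\frac{n\lambda_n}{\nu(0)}=n\,\varphi(0)^q\rho_n(0)^{-qr}
 \sim\big(\varphi(0)\,n^{-\alpha_0}h_n^{r}\big)^q ,
\]
and Theorem \ref{th:as}(i) completes the proof. \done

\end{document}
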